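\documentclass[11pt]{amsart}
\usepackage[cm]{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\Sq}{\mathrm{Sq}}
\newcommand{\cSq}{\overline{\mathrm{Sq}}{}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{The dimensions in which neural networks need width $2n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep Leaky ReLU networks of width $2n$ approximate every continuous map $\R^n\to\R^n$ locally uniformly. Chu and Weinkove showed that no smaller width suffices when $\RP^{n-1}$ immerses in $\R^n$, that is, for $n=2,3,4,7,8$. We decide the question in every dimension: width $2n$ is necessary if and only if $n$ is a power of two or one of $3,5,7,9$. The same list solves a Borsuk--Ulam problem for double covers of stably parallelizable $n$-manifolds. We also find all pairs $m\ge n\ge3$ for which maps $\R^n\to\R^m$ need width $n+m$.
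\end{abstract}

\maketitle

\section{Introduction}

A neural network with too few neurons in each layer fails to be a universal approximator, however deep it is. The obstruction is topological.

A \emph{network} with activation $\sigma:\R\to\R$ is a composition
$$
A^{(L)}\circ\sigma\circ A^{(L-1)}\circ\cdots\circ\sigma\circ A^{(1)}:\R^n\to\R^m
$$
of affine maps and coordinatewise applications of $\sigma$. Its \emph{width} is the largest dimension that occurs, including $n$ and $m$. Let $\wmin(n,m)$ be the least $w$ for which networks of width at most $w$ are dense in $C(\R^n,\R^m)$ with the compact-open topology. The function $\sigma(s)=\max\{s,as\}$ is called ReLU if $a=0$, and Leaky ReLU if $a$ is a fixed number in $(0,1)$. For ReLU, Hanin--Sellke \cite{HS} proved
\begin{equation}\label{HS}
\wmin(n,m)\le n+m,
\end{equation}
with equality for $m=1$. The bound also holds for Leaky ReLU \cite{CW,Hwang}.

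Hwang \cite{Hwang} showed that \eqref{HS} is sharp for $n=m=2$. Chu--Weinkove \cite{CW} showed that it is sharp for all $m\le n$ whenever $\RP^{n-1}$ immerses in $\R^n$, which happens for $n=2,3,4,7,8$. They thicken the composition $S^{n-1}\to\RP^{n-1}\to\R^n$ to a map of an annulus. Its double points contain an antipodal $(n-1)$-sphere, and a Borsuk--Ulam argument shows that $n-1$ additional neurons cannot separate them.

We ask for a converse. If width $2n$ is necessary for maps $\R^n\to\R^n$, must $\RP^{n-1}$ immerse in $\R^n$? If not, what is the true list of dimensions? The first question has a negative answer, and the list is
$$
\E:=\{3,5,7,9\}\cup\{2,4,8,16,32,\ldots\}.
$$

\begin{theorem}\label{main}
Let $n\ge2$.
\begin{enumerate}
\item If $n\in\E$, then $\wmin(n,m)\ge n+m$ for $1\le m\le n$ and every continuous monotone activation.
\item If $n\notin\E$, then $\wmin(n,n)\le 2n-1$ for Leaky ReLU.
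\end{enumerate}
Thus, for Leaky ReLU, $\wmin(n,n)=2n$ if and only if $n\in\E$.
\end{theorem}

Chu and Weinkove expected \eqref{HS} to be strict for some $m\le n$. For Leaky ReLU, Theorem \ref{main} confirms this and identifies every input dimension in which it happens. The first is $n=6$. Larger output dimensions are easier to treat, and we obtain the following.

\begin{corollary}\label{cor}
Let $m\ge n\ge3$. For Leaky ReLU,
$$
\wmin(n,m)=n+m\quad\Longleftrightarrow\quad m=n\in\E\ \text{ or }\ (n,m)\in\{(3,4),(7,8)\}.
$$
If $n\notin\E$ and $n-1\in\E$, then $\wmin(n,n)=2n-1$. In particular, $\wmin(6,6)=11$ and $\wmin(10,10)=19$.
\end{corollary}

The equalities $\wmin=n+m$ hold for ReLU too. We do not prove the strict inequalities for ReLU, because the passage from embeddings to networks that we quote from \cite{Hwang} costs ReLU one more neuron.

The immersion of $\RP^{n-1}$ is replaced by the following condition.

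\begin{theorem}\label{BU}
For $n\ge2$, we have $n\in\E$ if and only if some closed stably parallelizable $n$-manifold $W$ has a double cover $\widetilde W\to W$ such that every continuous map $\widetilde W\to\R^{n-1}$ takes equal values at the two points of some fiber.
\end{theorem}

The cover $\widetilde W$ need not embed in $\R^n$, even after it is punctured. To use it we prove that its $(n-1)$-skeleton can always be realized by double points of a map $\R^n\to\R^n$. The dimensions $5$ and $9$ come from an integral Euler class that is zero mod $2$. Steenrod squares alone do not exclude the dimensions $2^j\pm1$. We exclude those with $j\ge4$ by a calculation mod $4$ in Brown--Peterson homology.

The link between double points and approximation by embeddings is due to Haefliger, Skopenkov, Akhmetiev and Melikhov; see \cite{AM,Mel04}. The closest classification that we know is one dimension higher. Akhmetiev proved that for $n\ne1,2,3,7$, maps between compact stably parallelizable $n$-manifolds are approximable by embeddings in $\R^{2n}$, and Melikhov \cite{Mel04} studied the exceptional dimensions. The case $m=n+1$ of Corollary \ref{cor} adapts their Hopf invariant argument. For $n=2,4,8$, the annulus example appears in work of Skopenkov, as recounted in the introduction of \cite{Mel04}. In this language our proofs show that, for $n\ge2$, all maps $S^n\to\R^n$ are approximable by embeddings in $\R^{2n-1}$ if and only if $n\notin\E$. The Borsuk--Ulam property for double covers of arbitrary closed manifolds is studied in \cite{CGLP}.

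Two ideas are borrowed from stable homotopy theory. Our manifolds in dimension $2^j$ come from Mahowald's construction of the classes $\eta_j$ \cite{Mah77}; see also \cite{HK}. The use of Brown--Peterson operations to restrict spherical classes in products of projective spaces follows Minami \cite{Min95,Min99}, although our calculation is different.

In \S\ref{sec-double} we relate width to double points, and in \S\ref{sec-real} we prove the realization theorem. The manifolds for $n\in\E$ are built in \S\ref{sec-ex}, and \S\ref{sec-van} shows that the Euler class vanishes for all other $n$. Theorems \ref{BU} and \ref{main} are proved in \S\ref{sec-proof}, and Corollary \ref{cor} in \S\ref{sec-cor}.

\section{Width and double points}\label{sec-double}

For a double cover $\widetilde M\to M$, write $\tau$ for the deck transformation, $\lambda$ for the associated line bundle, and $x=w_1(\lambda)$. Sections of $k\lambda$ are the same as odd maps $\widetilde M\to\R^k$. Coefficients are $\F$ unless shown, and $\Z(k)$ denotes the integers twisted by $\lambda^{\otimes k}$. For $k\ge1$, the Euler class is a Bockstein:
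\begin{equation}\label{euler}
e(k\lambda)=\beta(x^{k-1})\in H^k(M;\Z(k)).
\end{equation}
Indeed, for $M=\RP^\infty$ this group is $\Z/2$, and both sides reduce to $x^k$.

For a smooth map $f$ into a Euclidean space, put $\Delta f(p,q)=f(p)-f(q)$. Let $\Sigma_f$ be the set of pairs $(p,q)$, with $p\ne q$, at which $\Delta f$ vanishes and is a submersion. Exchanging $p$ and $q$ is a free involution of $\Sigma_f$. The first lemma is an Euler class version of the argument in \cite{CW}.

\begin{lemma}\label{lower}
Let $f:\R^n\to\R^r$ be smooth. Suppose that a double cover $\widetilde M$ of a finite complex maps equivariantly to $\Sigma_f$ and has $e(k\lambda)\ne0$. Then $\wmin(n,m)\ge m+k+1$ for $1\le m\le r$ and every continuous monotone activation.
\end{lemma}

\begin{proof}
Let $B\subset\R^r$ be the closed ball about $0$ of a small radius $\delta$. Starting at the image of $z\in\widetilde M$, lift the segment from $0$ to $w\in B$ through $\Delta f$, orthogonally to the fibers. The endpoints give continuous maps $p,q:\widetilde M\times B\to\R^n$ with
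$$
p\ne q\ \text{ everywhere},\qquad f(p)-f(q)=w,\qquad p(\tau z,-w)=q(z,w).
$$
Let $K$ be their common image.

Suppose that a network of width at most $m+k$ is within $\delta/4$ of $(f_1,\ldots,f_m)$ on $K$. By \cite[Lemma 5.1]{CW}, such a network is a uniform limit on $K$ of the first $m$ coordinates of smooth injections $\R^n\to\R^{m+k}$. Inserting the coordinates $f_{m+1},\ldots,f_r$, we get an injection $G=(g,h):\R^n\to\R^r\times\R^k$ with $|g-f|<\delta/2$ on $K$.

Now $G(p)-G(q)$ is a nowhere zero section of $(r+k)\lambda$ over the disc bundle of $r\lambda$. Its first component differs from $w$ by less than $\delta$. Over the sphere bundle it is therefore homotopic to $(w,0)$ through nowhere zero sections. So the relative Euler class of $(w,0)$ vanishes. But this class is the product of the Thom class of $r\lambda$ with $e(k\lambda)$, which is nonzero by the Thom isomorphism.
\end{proof}

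The opposite bound is assembled from four known results.
\begin{enumerate}
\item[(a)] An open dense set of smooth maps $S^n\to\R^m$ consists of maps that become piecewise linear (PL) after homeomorphisms of the source and target (\cite{Shiota}; see \cite[\S2]{Mel17}).
\item[(b)] Let $2N\ge3(n+1)$. A PL map $g$ from a compact $n$-polyhedron to a PL $N$-manifold is a uniform limit of embeddings if $g\times g$ is a uniform limit of isovariant maps (Skopenkov, Melikhov; see \cite[Theorem 2.4(b)]{AM}). Here \emph{isovariant} means that the map commutes with the exchange of factors and sends only the diagonal to the diagonal.
\item[(c)] In the same range, topological embeddings $S^n\to\R^N$ are uniform limits of smooth embeddings \cite{Hae}.
\item[(d)] If $(f,0):[0,1]^n\to\R^N$ is a uniform limit of smooth embeddings for every continuous $f:[0,1]^n\to\R^m$, then $\wmin(n,m)\le N$ for Leaky ReLU \cite{Hwang}.
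\end{enumerate}
In \cite{Hwang} the slope may vary between layers, but this makes no difference. Compositions of $\sigma(s)$, $-\sigma(-s)$ and affine functions give all increasing PL functions with finitely many pieces and slopes in $a^{\Z}$. These approximate a Leaky ReLU of any other slope locally uniformly.

\begin{lemma}\label{upper}
Let $n\le m\le 2n$ and $2(m+k)\ge3(n+1)$. Suppose that $k\lambda$ has a nowhere zero section whenever $\lambda$ is a line bundle over a closed $(2n-m)$-manifold $W$ with $TW\oplus(m-n)\lambda$ stably trivial. Then $\wmin(n,m)\le m+k$ for Leaky ReLU.
\end{lemma}

\begin{proof}
Regard the cube as a subset of $S^n$. By (c) and (d), it suffices to approximate $(f,0):S^n\to\R^{m+k}$ by topological embeddings, for a dense set of $f$. We may therefore assume that $f$ is as in (a), and that $\Delta f$ is transverse to $0$ off the diagonal. Then $\Sigma_f$ contains all the double points, and $V=\Sigma_f/\tau$ is a $(2n-m)$-manifold. The inclusions $\Sigma_f\subset S^n\times S^n\subset\R^{n+1}\times\R^{n+1}$ give
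$$
TV\oplus m\lambda\oplus(1\oplus\lambda)\cong(n+1)(1\oplus\lambda).
$$
Thus $TV\oplus(m-n)\lambda$ is stably trivial.

By (a), $\Sigma_f$ is the complement of the fixed set of a PL involution on a compact polyhedron. It therefore retracts equivariantly onto a compact subset, which lies over a compact codimension zero submanifold $V_0\subset V$. Applying the hypothesis to $W=\partial(V_0\times[0,1])$, we obtain an odd map $\Sigma_f\to S^{k-1}$. Extend it to a bounded odd $\R^k$-valued map $\alpha$ on the complement of the diagonal. The maps
$$
(p,q)\longmapsto\Big(\big(f(p),\,\varepsilon|p-q|\alpha(p,q)\big),\ \big(f(q),\,\varepsilon|p-q|\alpha(q,p)\big)\Big)
$$
extend continuously to the diagonal, are isovariant, and converge to $(f,0)\times(f,0)$ as $\varepsilon\to0$. The hypothesis and conclusion of (b) are unaffected by the homeomorphisms in (a), so (b) finishes the proof.
\end{proof}

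\section{Realizing a double cover by double points}\label{sec-real}

\begin{theorem}\label{real}
Let $\pi:\widetilde W\to W$ be a double cover of a closed stably parallelizable $n$-manifold, $n\ge2$. Let $M$ be the $(n-1)$-skeleton of a smooth triangulation of $W$, and $\widetilde M=\pi^{-1}(M)$. Then there are a compactly supported smooth map $f:\R^n\to\R^n$ and an equivariant map $\widetilde M\to\Sigma_f$.
\end{theorem}

We use immersion theory in the following form.

\begin{lemma}\label{extend}
Let $A\subset B\subset\R^n$ be compact, with $B$ nowhere dense. Let $f$ be a local diffeomorphism into $\R^n$ defined near $A$, and let $H:B\to GL_n(\R)$ be continuous with $H=Df$ on $A$. Then there is a local diffeomorphism $f'$, defined near $B$ and equal to $f$ near $A$, such that $Df'|_B$ is homotopic to $H$ relative to $A$.
\end{lemma}

\begin{proof}
Extend $H$ to a neighborhood of $B$, and deform it relative to $A$ so that $H=Df$ near $A$. Take a fine triangulation of $\R^n$, and let $A'\subset B'$ be the unions of the closed simplices meeting $A$ and $B$. The relative Smale--Hirsch theorem holds in equal dimensions near polyhedra of positive codimension \cite[\S7.2]{EM}. It gives a local diffeomorphism $f''$ on a neighborhood $O$ of the union of $A'$ and the $(n-1)$-skeleton of $B'$, with $f''=f$ near $A'$ and $Df''\simeq H$ relative to $A'$.

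Each remaining $n$-simplex of $B'$ has an interior point outside $B$. Pushing away from these points gives an isotopy $\psi_t$, supported in the interiors of those simplices, with $\psi_1(B)\subset O$. Put $f'=f''\circ\psi_1$. Then $Df'|_B$ is homotopic to $(H\circ\psi_1)D\psi_1$, and hence to $H$, relative to $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{real}]
Remove an interior point from each $n$-simplex of $W$. The result $W_0$ is an open parallelizable manifold, so it has an immersion $\iota$ into $\R^n$ \cite[\S7.2]{EM}. Let $\phi:\pi^{-1}(W_0)\to\R^n$ be a generic local diffeomorphism that is $C^1$-close to $\iota\circ\pi$. The set $P=\phi(\widetilde M)$ is compact and nowhere dense. We will find a local diffeomorphism $f$ near $P$ with $f\phi\tau=f\phi$ on $\widetilde M$.

\smallskip
\emph{Step 1: the required identifications form finite trees.}
Let $\Gamma$ be the abstract graph with vertex set $P$ and one edge, joining $\phi(z)$ to $\phi(\tau z)$, for each point $\pi(z)\in M$. A path with $l$ distinct edges is given by points $z_1,\ldots,z_l\in\widetilde M$, with distinct images in $M$, that satisfy the $l-1$ equations $\phi(\tau z_i)=\phi(z_{i+1})$. For a cycle there is one more equation. The $2l$ points $z_i,\tau z_i$ are distinct, so multijet transversality applies on each product of open simplices. It shows that the paths form a set of dimension at most
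$$
l(n-1)-(l-1)n=n-l,
$$
and the cycles a set of dimension at most $-l$. Hence $\Gamma$ has no loops or cycles, and no path with more than $n$ edges. Each vertex has finite valence because $\phi$ is locally injective and $\widetilde M$ is compact. So the components of $\Gamma$ are finite trees.

For $z\in\widetilde M$, let $\gamma_z$ be the germ of $\phi\tau\phi^{-1}$ at $\phi(z)$, using the branch of $\phi^{-1}$ through $z$. Let $T$ be a component of $\Gamma$, with vertices $p_0,\ldots,p_l$. Composing these germs along the paths from $p_0$ gives diffeomorphisms $\gamma_i:U_0\to U_i$ between disjoint neighborhoods of the $p_i$, with $\gamma_0$ the identity. If $U_0$ is small, every point of $\widetilde M\cap\phi^{-1}(U_i)$ is close to a point of $\widetilde M\cap\phi^{-1}(p_i)$, by compactness. This gives the following local description.
\begin{itemize}
\item[$(*)$] Each component of $\Gamma$ that meets $\bigcup U_i$ is a subtree of a copy of $T$ with vertices $\gamma_0(y),\ldots,\gamma_l(y)$, for some $y\in U_0$. The germs attached to its edges are germs of the maps $\gamma_j\gamma_i^{-1}$.
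\end{itemize}
Let $\rho:P\to Q$ be the quotient map onto the set of components. By $(*)$, the space $Q$ is Hausdorff, hence compact and metrizable, and the set $Q_l$ of components with at least $l$ edges is closed. We have $Q_1=Q$, and $Q_l$ is empty for large $l$.

\smallskip
\emph{Step 2: a formal derivative.}
We claim that there is a continuous $E:P\to GL_n(\R)$ with
\begin{equation}\label{formal}
E(\phi(\tau z))\,D\gamma_z=E(\phi(z)),\qquad z\in\widetilde M.
\end{equation}
On $P\cap\bigcup U_i$, a solution is given by $D(\gamma_i^{-1})$ on $U_i$. This is a product of at most $n$ matrices, each as close to the identity as we wish because $\phi$ is $C^1$-close to $\iota\circ\pi$. We may assume that it is within $1/2$ of the identity in operator norm. Equation \eqref{formal} is linear, so a partition of unity on $Q$ combines the local solutions into an invertible global one.

\smallskip
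\emph{Step 3: induction on the size of the tree.}
Let $C\subset Q$ be closed. Call a local diffeomorphism $f$, defined near $\rho^{-1}(C)$, \emph{admissible over $C$} if the following hold.
\begin{enumerate}
\item[(i)] $f\gamma_z=f$ as germs, for all $z\in\widetilde M$ with $\rho\phi(z)\in C$.
\item[(ii)] The map $u_f:C\to GL_n(\R)$ induced by $Df\cdot E^{-1}$ is homotopic to the constant map at the identity.
\end{enumerate}
The map $u_f$ is well defined by (i) and \eqref{formal}. We construct admissible maps over $Q_l$ by downward induction, starting from the empty set.

Let $f$ be admissible over $Q_{l+1}$. Condition (i) is open in $z$, and a null-homotopy in $GL_n(\R)$ extends to a neighborhood. So $f$ is admissible over a closed neighborhood $C$ of $Q_{l+1}$. By $(*)$, we can cover $Q_l\setminus C$ by finitely many compact sets $C'\subset Q_l$ of the form
$$
\rho^{-1}(C')=\gamma_0(B)\sqcup\cdots\sqcup\gamma_l(B),\qquad B\subset P\cap U_0,
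$$
where the $\gamma_i$ belong to a tree with exactly $l$ edges. We add these sets to $C$ one at a time.

By the homotopy extension theorem, $u_f$ extends to a map $u:Q\to GL_n(\R)$ homotopic to the constant map at the identity. Apply Lemma \ref{extend} with $A=B\cap\rho^{-1}(C)$ and $H=(u\circ\rho)E$. Near $\gamma_i(B)$, use the map $f'\gamma_i^{-1}$. By (i) it agrees with $f$ near $\gamma_i(A)$, so after shrinking their domains these maps fit together with $f$. The new map satisfies (i) over $C\cup C'$ by $(*)$. It satisfies (ii) because the new $u_f$ is homotopic to $u$. This completes the induction.

Take $f$ admissible over $Q$, and cut it off outside a neighborhood of $P$. Since $\Gamma$ has no loops and $f$ is a local diffeomorphism near $P$, the equivariant map $z\mapsto(\phi(z),\phi(\tau z))$ takes values in $\Sigma_f$.
\end{proof}

\section{Construction of the manifolds}\label{sec-ex}

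Let $W$ be a closed stably parallelizable $n$-manifold with a line bundle $\lambda$, and write $\la\,\cdot\,\ra$ for evaluation on $[W]$. Let $\cSq=\sum\cSq^i$ be the inverse of the total Steenrod square. It is a ring homomorphism, and $\cSq\,y=y+y^2+y^4+\cdots$ if $y$ has degree one or is the reduction of an integral class of degree two. Positive Steenrod squares vanish on stably spherical homology classes, such as $[W]$. Applying this to $\Sq(a\cdot\cSq\,b)$ gives, on any such class,
\begin{equation}\label{wu}
\la(\Sq^ia)\,b\ra=\la a\,\cSq^ib\ra.
\end{equation}
Next let $y\in H^1(W;\Q/\Z\otimes\Z(n-1))$ have Bockstein $c\in H^2(W;\Z(n-1))$. By \eqref{euler} and the symmetry of the linking pairing,
\begin{equation}\label{link}
\la e((n-1)\lambda)\,y\ra=\tfrac12\la x^{n-2}c\ra\in\Q/\Z.
\end{equation}
By Poincar\'e duality, $e((n-1)\lambda)=0$ if and only if all these numbers vanish.

\begin{theorem}\label{exist}
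If $n\in\E$, there is a closed stably parallelizable $n$-manifold with a line bundle $\lambda$ such that $e((n-1)\lambda)\ne0$.
\end{theorem}

\begin{proof}
For $n=2$ take a torus with nontrivial $\lambda$, and for $n=3,7$ take $\RP^n$ with its tautological bundle.

Let $n=5$ or $9$. A framing of $\RP^{n-2}$ gives an element $\alpha$ of the reduced stable homotopy group $\pi^s_{n-2}(\RP^\infty)$ on which $x^{n-2}$ is nonzero. This group is finite. Let $N$ be the order of $\alpha$, and let $Y=S^1\cup_Ne^2$. Since $N\alpha=0$, the double suspension of $\alpha$ lifts through $\RP^\infty\wedge Y\to\RP^\infty\wedge S^2$. A smash product is a stable summand of the Cartesian product. So the lift is represented by a framed $n$-manifold $W\to\RP^\infty\times Y$ with $\la x^{n-2}c\ra=1$, where $c$ comes from the generator of $H^2(Y;\Z)=\Z/N$. As $c$ is torsion, it is a Bockstein, and \eqref{link} gives $e((n-1)\lambda)\ne0$.

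Now let $n=2k$ with $k=2^j\ge2$. We use three classical facts.
\begin{itemize}
\item $H_*(\Omega^2S^3)=\F[\xi_0,\xi_1,\ldots]$, where $\xi_i$ has degree $2^{i+1}-1$ and suspends to the generator of $H_{2^{i+1}}(\Omega S^3)=\F$.
\item Give $\xi_i$ weight $2^i$. Then $\Omega^2S^3$ has a stable summand $D_k$ whose homology is spanned by the monomials of weight $k$ \cite{Snaith}. At the prime $2$, it is the suspended Brown--Gitler spectrum $\Sigma^kB(k/2)$ \cite{BP}.
\item For every space $X$, the bottom cohomology class of $B(l)$ induces a surjection $B(l)_i(X)\to H_i(X)$ for $i\le2l+1$ \cite{BG}.
\end{itemize}
Let $u\in H^k(D_k)$ and $y\in H^1(\RP^\infty)$ be the generators. The last two facts give an element of $\pi_n(D_k\wedge\RP^\infty)$ on which $u\otimes y^k$ is nonzero. Since $y^k=\cSq^{k-1}y$, the class $\Sq^{k-1}u\otimes y$ is also nonzero on it, by \eqref{wu}. The only monomial of weight $k$ and degree $n-1$ is $\xi_j$. We therefore obtain a closed framed $n$-manifold $V$, a class $y\in H^1(V)$, and a map $b:V\to\Omega^2S^3$ with $b_*(y\cap[V])=\xi_j$.

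Extend the Hopf bundle $S^2\to BO$ to a loop map $\Omega S^3\to BO$. Its pullback along the product map $(S^2)^k\to\Omega S^3$ is a sum of $k$ Hopf bundles, so $w_n\ne0$ in $H^n(\Omega S^3)$. Pull back along the adjoint $S^1\times V\to\Omega S^3$ of $b$. This gives a bundle $\omega$ of some large rank $N$, trivial over $\{1\}\times V$, with
$$
\la w_n(\omega)\,y,[S^1\times V]\ra=1.
$$

Let $\lambda$ be the tautological bundle of $\RP^{N-1}$, and consider $\mathrm{Hom}(\lambda,\omega)$ over $S^1\times V\times\RP^{N-1}$. Over $1\in S^1$, the inclusion $\lambda\subset\R^N$ is a nowhere zero section. Extend it to a section transverse to zero, and let $W$ be the zero set. This closed $n$-manifold lies over $S^1\setminus\{1\}$, where $\omega$ is trivial. Its normal bundle is thus $N\lambda\cong T\RP^{N-1}\oplus1$, so $W$ is stably parallelizable. Finally,
$$
\la x^{n-1}y,[W]\ra=\Big\la x^{n-1}y\sum_iw_i(\omega)x^{N-i},[S^1\times V\times\RP^{N-1}]\Big\ra=1.
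$$
Hence $x^{n-1}$, the reduction of $e((n-1)\lambda)$, is nonzero.
\end{proof}

\section{Vanishing of the Euler class}\label{sec-van}

\begin{theorem}\label{vanish}
Let $n\ge2$ with $n\notin\E$. Then $e((n-1)\lambda)=0$ for every line bundle $\lambda$ over a closed stably parallelizable $n$-manifold $W$.
\end{theorem}

We begin with the dimensions adjacent to a power of two.

\begin{lemma}\label{bp}
Let $n=4q\pm1$, where $q\ge4$ is a power of two. If $W$ is a closed stably parallelizable $n$-manifold, then $\la x^{n-2}c\ra=0$ for all $x\in H^1(W)$ and $c\in H^2(W;\Z)$.
\end{lemma}

\begin{proof}
We use Brown--Peterson theory at $2$, with $BP_*=\Z_{(2)}[v_1,v_2,\ldots]$, $v_0=2$ and $I=(v_0,v_1,\ldots)$. Let $S:BP\to BP[t]$ be the multiplicative stable operation obtained from the right unit by setting $t_1=t$ and $t_i=0$ for $i\ge2$. The standard formulas for the right unit \cite[Theorem 4.3.1 and Appendix A2]{Rav} give
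\begin{equation}\label{ops}
S(v_i)\equiv v_i+v_{i-1}t^{2^{i-1}}\pmod{I^2}\quad(i\ge1),\qquad s=S(s)+_Ft\,S(s)^2.
\end{equation}
Here $s$ is the Euler class of any complex line bundle, and $F$ is the formal group law. We will reduce coefficients to
$$
\Lambda:=BP_*/(I^2,v_2,v_3,\ldots)=\Z/4\oplus\F\,v_1.
$$
Over $\Lambda$ we have $F(a,b)=a+b+v_1ab$, and so
\begin{equation}\label{series}
[2](s)=2s+v_1s^2,\qquad s=S(s)+t\,S(s^2)+v_1t\,S(s^3).
\end{equation}

Write $n=2d+1$ and $B=\CP^\infty\times\CP^\infty$, with Euler classes $s_1,s_2\in BP^2(B)$. The circle bundle of the square of the first line bundle is $\RP^\infty\times\CP^\infty$. Its Gysin sequence is
$$
BP_{2d+2}(B)\xrightarrow{\ [2](s_1)\cap\ }BP_{2d}(B)\xrightarrow{\ \mathrm{tr}\ }BP_n(\RP^\infty\times\CP^\infty)\longrightarrow0.
$$
The map $\mathrm{tr}$ is induced by a stable map, the circle transfer, so it commutes with $S$. Frame $W$, and choose $\zeta\in BP_{2d}(B)$ whose transfer is the class of $(W,x,c)$. Integration over the fiber gives
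\begin{equation}\label{numbers}
\la s_1^is_2^j,\zeta\ra\equiv\la x^{2i+1}c^j\ra\pmod2,\qquad i+j=d.
\end{equation}
The class of a framed manifold is fixed by $S$. Hence $S\zeta=\zeta+[2](s_1)\cap\theta$ for some $\theta\in BP_*(B)[t]$. For $g\in\Lambda[t][[s_1,s_2]]$, define
\begin{equation}\label{R}
R(g):=\la g,S\zeta\ra=\la g,\zeta\ra+2\la s_1g,\theta\ra+v_1\la s_1^2g,\theta\ra\in\Lambda[t].
\end{equation}

Say that a monomial $\mu=s_1^is_2^j$ has \emph{codegree} $d-i-j$. If its codegree is $l$, then $R(S\mu)$ is the reduction of $S\la\mu,\zeta\ra$, where $\la\mu,\zeta\ra\in BP_{2l}$. By \eqref{ops}, after reduction to $\Lambda[t]$ the operation $S$ kills $I^2$ and $v_3,v_4,\ldots$, and sends $v_2\in BP_6$ to $v_1t^2$. Therefore
\begin{equation}\label{codeg}
R(S\mu)=0\quad\text{if }l\ge4,\qquad R(S\mu)\in v_1\Lambda[t]\quad\text{if }l\ge2.
\end{equation}

We apply this to a particular series $g$, with a companion monomial $\mu_0$ of codegree one:
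$$
\begin{array}{lll}
g=S(s_2^{q-2}),&\quad\mu_0=s_2^{2q-2},&\quad\text{if }n=4q-1,\\[2pt]
g=s_2\,S(s_1^{q-2}),&\quad\mu_0=s_1^{2q-2}s_2,&\quad\text{if }n=4q+1.
\end{array}
$$
In the first case $g=S\mu$ with $\mu$ of codegree $q+1$. In the second case \eqref{series} gives $g=S\mu+tS\mu'+v_1tS\mu''$, with codegrees $q+1$, $q$ and $q-1$. In both cases \eqref{series} expresses $s_1g$, modulo $v_1$, as a combination of terms $S\mu$ with codegree at least $q-2$. Since $q\ge4$ and $v_1^2=0$, we conclude from \eqref{codeg} that
\begin{equation}\label{two}
R(g)=0,\qquad R(s_1g)\equiv0\pmod{v_1}.
\end{equation}

Let $X\in\Z[t][[s]]$ be the solution of $X+tX^2=s$ without constant term. Then $S(s)\equiv X$ modulo $v_1$. Since $2v_1=v_1^2=0$ and $q-2$ is even, $S(s^{q-2})=X^{q-2}$ over $\Lambda$. Thus the coefficients of $g$ do not involve $v_1$. By Lagrange inversion, the part of $g$ of codegree one is $\kappa t^q\mu_0$, where
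$$
\kappa=\pm\frac{q-2}{2q-2}\binom{3q-3}{q}\equiv2\pmod4.
$$
The congruence holds because the fraction is a $2$-adic unit and the binary addition of $q$ and $2q-3$ has exactly one carry.

In $\Lambda$, the pairing $\la\mu,\zeta\ra$ lies in $\Z/4$ in codegree zero, lies in $\F v_1$ in codegree one, and vanishes otherwise. As $\kappa$ is even, $\la g,\zeta\ra$ has no $v_1$-component. Taking the $v_1$-component of $R(g)=0$ in \eqref{R}, we find that $\la s_1^2g,\theta\ra\equiv0$ modulo $(2,v_1)$. Hence $2\la s_1^2g,\theta\ra=0$, and the second relation in \eqref{two} becomes
$$
\kappa\,\la s_1\mu_0,\zeta\ra\equiv0\pmod4.
$$
So $\la s_1\mu_0,\zeta\ra$ is even. For $n=4q+1$ this is the assertion of the lemma, by \eqref{numbers}.

For $n=4q-1$ we have shown that $\la x^3c^{2q-2}\ra=0$. Now $x^{4q-3}=\Sq^{2q-2}x^{2q-1}$ and $c^{2q-2}=\Sq^{2q-2}c^{q-1}$, so \eqref{wu} gives
$$
\la x^{4q-3}c\ra=\la x^{2q-1}c^q\ra,\qquad\la x^3c^{2q-2}\ra=\la x^{2q+1}c^{q-1}\ra.
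$$
The two right sides add up to $\la\Sq^2(x^{2q-1}c^{q-1})\ra=0$. Hence $\la x^{4q-3}c\ra=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{vanish}]
By \eqref{link}, it suffices to show that $\la x^{n-2}c\ra=0$ for all $c\in H^2(W;\Z(n-1))$.

Suppose that $n$ is even. Then $\Sq^1c=xc$ and $\Sq^2c=c^2$, so we may compute Steenrod operations as if $x=a+b$ and $c=ab$, with $a,b$ of degree one. Put $i=n/2-1$. By \eqref{wu},
$$
\la x^{n-2}c\ra=\la x^i\,\cSq^ic\ra,\qquad\cSq^ic=\sum_{2^r+2^s=n/2+1}a^{2^r}b^{2^s}.
$$
Since $n$ is not a power of two, no term has $r=0$ or $s=0$. If the sum is nonempty, then $i$ is even and the sum is the square of a symmetric polynomial. Thus $x^i\,\cSq^ic$ is a square. It lies in the image of $\Sq^{n/2}$, and so vanishes on $[W]$.

Suppose that $n$ is odd, so that $c$ is an untwisted integral class. If $n$ is adjacent to a power of two, then $n\ge15$ and Lemma \ref{bp} applies. Otherwise $n-1=2^r(2l+1)$ with $r,l\ge1$. Put $i=2^rl$. Then $x^{n-2}=\Sq^ix^{i+2^r-1}$, so by \eqref{wu} it is enough that $\cSq^ic=0$. If this failed, we would have $i=2^s-2$ for some $s$. This forces $r=1$ and $n=2^{s+1}-1$, which has been excluded.
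\end{proof}

\section{Proof of Theorems \ref{BU} and \ref{main}}\label{sec-proof}

A bundle of rank $n-1$ over an $n$-manifold has a second obstruction to a nowhere zero section. To remove it we use a theorem of Hilton and Mahowald (\cite{Mah65}; see also \cite[\S2]{GM}). For $k\ge2$, the Whitehead square of $S^k$ and the Hopf map $\eta$ satisfy
\begin{equation}\label{white}
[\iota_k,\iota_k]\circ\eta=0\ \text{ in }\pi_{2k}(S^k)\quad\Longleftrightarrow\quad k\equiv3\ (\mathrm{mod}\ 4)\ \text{ or }\ k\in\{2,6\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{BU}]
Put $k=n-1$. Replacing a map $h:\widetilde W\to\R^k$ by $h-h\circ\tau$ shows that the stated property holds if and only if every section of $k\lambda$ has a zero. For $n\in\E$, Theorem \ref{exist} provides such a cover.

Let $n\notin\E$, so that $n\ge6$ and $n\ne7$. Suppose that $W$ is connected and that $k\lambda$ has no nowhere zero section. Let $\gamma\in\pi^s_n(W^{k\lambda})$ be the image of a framed fundamental class of $W$ under the zero section of the Thom space. This is the Atiyah dual of the stable cohomotopy Euler class, which is the complete obstruction to a nowhere zero section when $n<2(k-1)$ \cite[Part II, \S4]{CJ}. Hence $\gamma\ne0$.

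The Thom space is $(k-1)$-connected. Its Atiyah--Hirzebruch spectral sequence and the Thom isomorphism give an exact sequence
$$
H_2(W;\Z(k))\xrightarrow{\ w_2(k\lambda)\ }\Z/2\longrightarrow\pi^s_{k+1}(W^{k\lambda})\longrightarrow H_1(W;\Z(k)).
$$
The middle map sends $1$ to $j\circ\eta$, where $j:S^k\to W^{k\lambda}$ is the inclusion of a fiber. The last map sends $\gamma$ to the Poincar\'e dual of $e(k\lambda)$, which is zero by Theorem \ref{vanish}. Therefore $\gamma=j\circ\eta\ne0$.

Suppose first that $k\not\equiv3\pmod4$. Map $W$ to $\RP^\infty$ by the classifying map of $\lambda$. There the Thom space of $k\lambda$ is $\RP^\infty/\RP^{k-1}$, and the zero section is homotopic to the collapse map. So the image of $\gamma$ is killed by the connecting homomorphism to $\pi^s_k(\RP^{k-1})$. This says that $\pi\circ\eta$ is stably null-homotopic, where $\pi:S^{k-1}\to\RP^{k-1}$ is the covering map. Since $\Sigma^k\RP^{k-1}$ is $k$-connected, Freudenthal's theorem shows that $\Sigma^k\pi\circ\eta=0$ in $\pi_{2k}(\Sigma^k\RP^{k-1})$.

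The composition of $\pi$ with the reflection map $\RP^{k-1}\to SO(k)$ is the clutching map of $TS^k$, whose image under the $J$-homomorphism is $\pm[\iota_k,\iota_k]$ \cite{JW}. Thus $[\iota_k,\iota_k]$ factors, up to sign, through $\Sigma^k\pi$, and $[\iota_k,\iota_k]\circ\eta=0$. This contradicts \eqref{white}.

Now suppose that $k\equiv3\pmod4$, so that $k\ge7$ and $w_2(k\lambda)=x^2$. Since $j\circ\eta\ne0$, the class $x^2$ vanishes on $H_2(W;\Z(1))$. By the universal coefficient theorem it is the reduction of a class in $H^2(W;\Z(1))$, and \eqref{euler} gives $e(3\lambda)=0$. So $3\lambda$ has a nowhere zero section over the $3$-skeleton of a triangulation. It then has a global section that vanishes only on the dual $(n-4)$-skeleton. Take two such sections with zero sets in general position, together with $k-6$ generic sections of $\lambda$. Their common zero set has dimension at most $n-8-(k-6)=-1$. They form a nowhere zero section of $k\lambda$, which is again a contradiction.
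\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $e(k\lambda)\ne0$ on a closed stably parallelizable $n$-manifold, where $k\le n-1$. This class remains nonzero on the $(n-1)$-skeleton. Theorem \ref{real} and Lemma \ref{lower} then give
\begin{equation}\label{general}
\wmin(n,m)\ge m+k+1,\qquad1\le m\le n,
\end{equation}
for every continuous monotone activation. If $n\in\E$, Theorem \ref{exist} allows us to take $k=n-1$, which proves (1).

If $n\notin\E$, then $n\ge6$, so $2(2n-1)\ge3(n+1)$. By Theorem \ref{BU}, the hypothesis of Lemma \ref{upper} holds with $m=n$ and $k=n-1$. This proves (2). The last assertion follows from \eqref{HS}.
\end{proof}

\section{Proof of Corollary \ref{cor}}\label{sec-cor}

\begin{proof}[Proof of Corollary \ref{cor}]
The case $m=n$ of the equivalence is Theorem \ref{main}. If $m\ge n+2$, then $\wmin(n,m)\le\max\{2n+1,m\}<n+m$ by \cite{Hwang}. It remains to consider $m=n+1$.

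Let $n=3$ or $7$. Compose the covering map with an immersion of $\RP^{n-1}$ to get $b:S^{n-1}\to\R^n$. Its oriented unit normal satisfies $\nu(-z)=-\nu(z)$, because $n$ is odd \cite[Lemma 3.1]{CW}. Choose a smooth $f:\R^n\to\R^{n+1}$ with
$$
f((1+s)z)=(b(z)+s\nu(z),\,s)
$$
for $z\in S^{n-1}$ and small $s$. Then $f(z)=f(-z)$. The images of $Df$ at $z$ and $-z$ both contain the tangent plane of $b$, and they contain $(\nu(z),1)$ and $(-\nu(z),1)$ respectively. Together they span $\R^{n+1}$. Thus $z\mapsto(z,-z)$ maps $S^{n-1}$ equivariantly to $\Sigma_f$, and Lemma \ref{lower} with $k=n-1$ gives $\wmin(n,n+1)\ge2n+1$.

Let $n\ge4$ with $n\ne7$. Let $W$ be a closed connected $(n-1)$-manifold with $TW\oplus\lambda$ stably trivial. The Thom space of the tautological bundle over $\RP^\infty$ is again $\RP^\infty$. So the Pontryagin--Thom construction gives an element of $\pi_n^s(\RP^\infty)$ on which $x^n$ takes the value $\la x^{n-1},[W]\ra$. If this value were nonzero, the top cell of $\RP^n$ would split off stably. By the Hopf invariant one theorem \cite{Adams}, that happens only for $n=1,3,7$. Hence $e((n-1)\lambda)$ is zero mod $2$. It is killed by $2$ and lies in $H^{n-1}(W;\Z(n-1))$, which is $\Z$ or $\Z/2$, so it vanishes. As the rank equals the dimension, $(n-1)\lambda$ has a nowhere zero section. Lemma \ref{upper} gives $\wmin(n,n+1)\le2n$.

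Finally, let $n\notin\E$ and $n-1\in\E$. The product of a circle with the $(n-1)$-manifold of Theorem \ref{exist} has $e((n-2)\lambda)\ne0$. So $\wmin(n,n)\ge2n-1$ by \eqref{general}, and Theorem \ref{main}(2) gives equality.
\end{proof}

\end{document}
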